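# A SHORT PROOF OF KOEHLER'S CONVERGENCE CRITERION FOR IRREDUCIBLE GENERALIZED MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *For an irreducible, essentially Leontief linear program with bounded objective, Koehler related global convergence of value iteration to the spectral radii of the policies and to the shape of the dual feasible set. We give a short elementary proof of his two main theorems, in one cycle of three implications. The key step is to average an orbit up to the first time it falls strictly below its starting point.*

**Résumé.** — *Pour un programme linéaire essentiellement de Leontief, irréductible et à objectif borné, Koehler a relié la convergence globale de l'itération sur les valeurs aux rayons spectraux des politiques et à la forme du polyèdre dual. Nous donnons une preuve courte et élémentaire de ses deux théorèmes principaux. L'étape clé consiste à prendre la moyenne d'une orbite jusqu'à son premier passage strictement au-dessous de son point de départ.*

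## 1. INTRODUCTION

This note gives a simpler proof of the main result of Koehler [7], his Theorems 4.3 and 4.4. A linear program with Leontief constraints can be solved by value iteration, and one wants to know when the starting vector may be chosen freely. For irreducible programs Koehler gives two criteria. One is spectral. The other concerns the dual feasible set $D$ and needs a sign condition on the rewards of zero columns.

The proof in [7] has four implications. They rest on Propositions 2.5(4)–(6), 3.1 and 4.2, Theorem 3.2 and Lemma 4.1 of that paper, and most of the supporting work is carried over from [6]. (We refer to [6] only as it is quoted in [7].) In particular, an interior point of $D$ is derived from the spectral condition, by treating the non-positive columns separately and then appealing to the proof of Theorem 4.3 of [6].

We derive the geometry of $D$ from convergence instead. A single average of iterates shows that $D$ is unbounded, that it has interior points, and that the sign condition holds (Lemma 3.1). The spectral condition then follows from one strict inequality. This removes the need for Theorem 3.2 and Proposition 2.5(6) of [7] and for Theorem 4.3 of [6]. We take the optimal dual vector $v^*$ from the statement of the problem. Beyond that, we use only the Neumann series, weighted maximum norms and limits of bounded sequences.

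Several ingredients are known. Gaubert and Gunawardena [5, Lemma 2] turn an inequality for an iterate into one for the map itself by taking a minimum along an orbit. For continuous isotone maps with a globally attracting fixed point, points of strict decrease of every size are known to exist by the Knaster–Kuratowski–Mazurkiewicz theorem; see Rüffer [8] and Rüffer and Wirth [9, Theorem 1]. In our convex setting the stopped average replaces that topological argument. We know of no earlier use of it for this purpose.

The statements of Lemmas 3.2 and 4.1, and the outline of the implication $(b)\to(a)$, are Koehler's. We prove them in full, by the classical devices of discounting and policy improvement (cf. [11]) and monotone iteration (cf. [2]). A vector like that of Lemma 3.2 is obtained from Brouwer's theorem in [1, proof of Theorem 4.6].

## 2. PROBLEM STATEMENT

Vector inequalities and maxima are componentwise, and $u<v$ means strict inequality in every component. A prime denotes transposition, $e$ is the vector of ones, and $\rho$ is the spectral radius.

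The program studied in [7] is

$$\max\{c'x:\ Bx=b,\ x\ge 0\}. \tag{2.1}$$

Here $b\ge0$, and the $m\times k$ matrix $B$ is *essentially Leontief*: no column $B_j$ has more than one positive entry, and $Bx>0$ for some $x\ge0$. The following is in force throughout.

**Assumption A.** *The objective of (2.1) is bounded, and no entry of $B$ exceeds one.*

The column indices are distributed among sets $A_1,\dots,A_m$. A column with a positive entry in row $i$ goes into $A_i$ alone. Every other column goes into one or more of the sets, in any manner. A policy $\delta\in\Delta=\prod_i A_i$ selects a square matrix $B^\delta$ and a vector $c^\delta$. Put

$$P_\delta=I-(B^\delta)'\ge0,\qquad \mathscr L_\delta(v)=P_\delta v+c^\delta,\qquad \mathscr L(v)=\max_{\delta\in\Delta}\mathscr L_\delta(v).$$

In components,

$$\mathscr L(v)_i=v_i+\max_{j\in A_i}\,(c_j-B_j'v). \tag{2.2}$$

The operator $\mathscr L$ is isotone and continuous, and each of its components is convex. Since the rows are chosen independently, for any given $v$ one policy attains $\max_\delta\mathscr L_\delta(v)$ in all components. The same is true of $\max_\delta P_\delta v$. The dual feasible set is

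$$D=\{v: B'v\ge c\}=\{v:\mathscr L(v)\le v\}.$$

Similarly, $B'd\ge0$ holds exactly when $P_\delta d\le d$ for all $\delta$.

The target of the iteration is defined in [7, Section 2] through the following fact from [3, 10]: there is a policy $\delta^*$ with $\rho(P_{\delta^*})<1$ such that $v^*=(I-P_{\delta^*})^{-1}c^{\delta^*}$ solves the dual of (2.1). Thus $v^*\in D$ and $\mathscr L(v^*)=v^*$. The set of good starting points is

$$C=\{v:\mathscr L^n(v)\to v^*\}.$$

We use two textbook facts about a square matrix $P\ge0$.

1. If $\rho(P)<1$, then $P^n\to0$ and $(I-P)^{-1}=\sum_{n\ge0}P^n\ge0$.
2. If $u>0$ and $Pu\le u$, then $\rho(P)\le1$. If moreover $Pu<u$, then $\rho(P)<1$. (Use the norm $\max_i|x_i|/u_i$.)

Suppose $\rho(P_\delta)<1$. By Fact 1, the iterates of $\mathscr L_\delta$ converge from every start to its unique fixed point. This fixed point lies below every $v\in D$, as one sees by multiplying $(I-P_\delta)v\ge c^\delta$ by $(I-P_\delta)^{-1}$. In particular, $v^*$ is the least element of $D$.

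## 3. STRICTLY FEASIBLE POINTS AND RECESSION DIRECTIONS OF $D$

Irreducibility is not needed in this section.

**LEMMA 3.1:** *If $C=R^m$, then for every $t>0$ there is a $w$ with $\mathscr L(w)<w$ and $e'(w-v^*)\ge t$.*

*Proof:* Let $v^0=v^*+te$ and $v^n=\mathscr L^n(v^0)$. Since $v^n\to v^*$, there is a first $N\ge1$ with $v^N<v^0$. Put

$$w=\frac{v^0+\dots+v^{N-1}}{N}.$$

By convexity,

$$\mathscr L(w)\le\frac{v^1+\dots+v^N}{N}=w+\frac{v^N-v^0}{N}<w.$$

For $n<N$ the vector $v^n-v^*$ is non-negative, by isotonicity, and has a component at least $t$, by the choice of $N$. Hence $e'(v^n-v^*)\ge t$ for these $n$, and the same holds for their average $w$. □

**LEMMA 3.2:** *Suppose that $D$ is unbounded from above, or that $\rho(P_\delta)\le1$ for all $\delta$. Then there is a $d\ge0$ with $e'd=1$ and $B'd\ge0$.*

*Proof:* In the first case take $v^n\in D$ with $s_n=e'(v^n-v^*)\to\infty$. We have $v^n-v^*\ge0$ and $B'(v^n-v^*)\ge c-B'v^*$, so any limit point of $(v^n-v^*)/s_n$ will do.

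In the second case fix $0<\alpha<1$. Put $z^\delta=(I-\alpha P_\delta)^{-1}e\ge e$ and $z=\max_\delta z^\delta$, and let $\gamma$ attain $\max_\delta P_\delta z$. For every $\delta$,

$$z^\delta=e+\alpha P_\delta z^\delta\le e+\alpha P_\gamma z.$$

Hence $(I-\alpha P_\gamma)z\le e$, and Fact 1 gives $z\le z^\gamma$. So $z=z^\gamma$, and

$$\alpha P_\delta z\le\alpha P_\gamma z=z-e\le z\qquad\text{for all }\delta.$$

Any limit point of $z/e'z$ as $\alpha\uparrow1$ will do. □

## 4. THE IRREDUCIBLE CASE

Koehler's irreducibility hypothesis is the following.

**Assumption B.** *No permutation of rows and columns makes $B$ an essentially dynamic Leontief matrix.*

"Dynamic" has its customary meaning of block triangular (cf. [4]). All we use is that $B$ cannot be permuted to the form

$$\begin{pmatrix}G&H\\0&K\end{pmatrix},\qquad H\le0,\quad G\text{ and }K\text{ non-empty and essentially Leontief}. \tag{4.1}$$

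**LEMMA 4.1:** *Under Assumption B, every non-zero $d\ge0$ with $B'd\ge0$ satisfies $d>0$.*

*Proof:* Suppose $S=\{i:d_i=0\}$ is non-empty. If column $j$ has a positive entry in $S$, then the sum $B_j'd=\sum_{i\notin S}B_{ij}d_i\ge0$ has no positive term, so the column vanishes outside $S$. Listing these columns and the rows of $S$ first gives the block form (4.1), with $H\le0$. For $x=(x^1,x^2)\ge0$ with $Bx>0$ we get $Gx^1>0$ and $Kx^2>0$. So $G$ and $K$ are essentially Leontief, contrary to Assumption B. □

The next statement contains both of Koehler's theorems.

**THEOREM 4.2:** *Let Assumptions A and B hold, and consider the conditions*

- $(a)$ $C=R^m$;
- $(b)$ *every $\delta\in\Delta$ has $\rho(P_\delta)\le1$, and those with $\rho(P_\delta)=1$ have $c^\delta\notin\operatorname{range}(I-P_\delta)$;*
- $(c)$ *$D$ has an interior point and is unbounded from above;*
- $(c^+)$ *$(c)$ holds, and $c_j<0$ for every $j$ with $B_j=0$.*

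*Then $(a)$, $(b)$ and $(c^+)$ are equivalent. In particular, $(a)\rightleftarrows(b)\to(c)$* [7, Theorem 4.3]. *If every zero column has $c_j<0$, then $(a)$, $(b)$ and $(c)$ are equivalent* [7, Theorem 4.4].

*Proof:* A point of $D$ is interior exactly when it satisfies strictly every constraint $B_j'v\ge c_j$ with $B_j\ne0$. A constraint with $B_j=0$ is strict exactly when $c_j<0$. So, by (2.2), condition $(c^+)$ says that $D$ is unbounded from above and $\mathscr L(w)<w$ for some $w$.

$(a)\to(c^+)$: This is Lemma 3.1.

In each of the other two implications, Lemmas 3.2 and 4.1 provide a $d>0$ with $B'd\ge0$, that is, with $P_\delta d\le d$ for all $\delta$.

$(c^+)\to(b)$: Fact 2 gives $\rho(P_\delta)\le1$ for all $\delta$. Suppose $c^\delta=(I-P_\delta)v$. Choose $t\ge0$ so large that $u=w-v+td>0$. Then

$$u-P_\delta u=\bigl(w-\mathscr L_\delta(w)\bigr)+t\,(d-P_\delta d)>0,$$

so $\rho(P_\delta)<1$ by Fact 2.

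$(b)\to(a)$: Given $v$, choose $t\ge0$ so large that $u=v^*+td\ge v$. Since $u\in D$ and $u\ge v^*$, the iterates $\mathscr L^n(u)$ decrease to a fixed point $\bar v\ge v^*$ of $\mathscr L$. Take $\delta$ with $\bar v=\mathscr L_\delta(\bar v)$. Then $c^\delta=(I-P_\delta)\bar v$, so $(b)$ forces $\rho(P_\delta)<1$. Hence $\bar v$ lies below every point of $D$, and $\bar v=v^*$. Finally,

$$\mathscr L_{\delta^*}^n(v)\le\mathscr L^n(v)\le\mathscr L^n(u),$$

and both outer terms tend to $v^*$. □

Neither the sign condition in $(c^+)$ nor Assumption B can be removed from the theorem. For the first, take $B=(1\ \ 0)$ and $c=0$. Then $\mathscr L(v)=\max\{0,v\}$ and $D=[0,\infty)$. Both assumptions and $(c)$ hold, but every point of $D$ is fixed, so $(a)$ fails.

For the second, take

$$B=\begin{pmatrix}1&-1&0\\0&0&1\end{pmatrix},\qquad c'=(0\ \ {-1}\ \ 0),\qquad A_1=\{1,2\},\quad A_2=\{3\}.$$

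Then $D=[0,1]\times[0,\infty)$ and $(c^+)$ holds. However, $\mathscr L(v)=(\max\{0,\,2v_1-1\},\,0)'$ fixes $(1,0)'$ as well as $v^*=0$, so $(a)$ fails.
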